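\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[a4paper,margin=2.3cm]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bs}{\boldsymbol}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}

\begin{document}

\title[Uncovering a queueing network from a single count]{Uncovering an infinite-server queueing network\\ from a single population count}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper considers a network of $n$ infinite-server queues that is monitored by one counter. At Poisson times the counter reports the total number of customers it detects in a zone of $k$ stations; the other stations are hidden. The observer knows neither $n$, nor the zone, nor any model parameter. We prove that, under a condition on the underlying graph and for generic parameters, this scalar time series singles out one smallest network. It determines the directed topology, all service-time distributions, the detection probabilities, and the routing matrix up to an unavoidable rescaling at the hidden stations. For random topologies with mean degree at least a large multiple of $\log n$, the condition holds with high probability once $\min\{k,n-k\}\geqslant\sqrt n+2$. This is sharp up to an additive constant: if $\min\{k,n-k\}\leqslant\sqrt n-2$ and detection is uniform over the zone, then no network is identifiable. We also construct an estimator that, with probability one, eventually returns the exact topology.
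\end{abstract}

\maketitle

\section{Introduction}

To evaluate the performance of a queueing network one has to know its stations, its links and its service times. Recovering these from measurements is an inverse problem with a substantial literature \cite{ANT}. That literature typically gives the observer some view of every station, through its queue length or through its traffic to and from the outside world. Often much less is available. A sensor covers only part of the system, misses some customers, and cannot tell at which station a detected customer resides. Even the number of stations may be unknown.

Our starting point is the work of Gupta, Mandjes, Ravner and Wang \cite{GMRW}, who sample the population vector of a network of infinite-server queues at Poisson times. They prove that a moment estimator of the routing matrix and the arrival rates is consistent when all customers are seen and the service-time distributions are known. They also propose extensions, without consistency proofs, to unknown service-time distributions and to customers at station $i$ being detected with an unknown probability $p_i$. Throughout, the stations are known and each is counted separately.

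In this paper we ask how much population data is needed to uncover the network. We keep the model of \cite{GMRW}, but allow $p_i=0$ and retain only the \emph{sum} of the counts. The stations with $p_i>0$ form the \emph{zone} of the counter. At first sight little can be learned. If all customers in the network are detected, for instance, then the count is that of a single M/G/$\infty$ queue, whatever the topology.

\medskip

Our main contribution is that a counter covering only \emph{part} of the network generically reveals all of it, and that we can say almost exactly how large this part has to be.
\begin{itemize}
\item[$\circ$] Theorem \ref{thm:id} gives a condition on the topology and the zone under which the network is identifiable, for almost every routing matrix and an open dense set of service-time distributions. The competitors are all networks with at most as many stations, with arbitrary topology, zone and service-time distributions.
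\item[$\circ$] Theorem \ref{thm:threshold} shows that sparse random topologies on $n$ stations meet this condition when the zone and its complement both contain at least $\sqrt n+2$ stations. If one of them contains at most $\sqrt n-2$ stations and detection is uniform, then identification fails for every network.
\item[$\circ$] Theorem \ref{thm:est} provides a strongly consistent estimator, which also selects the number of stations and the links.
\end{itemize}
With a zone of about $\sqrt n$ stations, almost all stations of such a network are neither observed nor adjacent to the zone. Their links and service-time distributions are recovered nonetheless.

The proofs have three ingredients. First, the higher cumulants of the count give the joint law of the periods that one customer spends inside and outside the zone. From this law we extract a transfer matrix for either side of the cut. Second, as its Laplace argument varies, this matrix traces a curve in an algebraic variety. Each station contributes a tangent direction of rank one, and if there are no other such directions, the stations can be read off from the variety. Third, we exclude other directions in random graphs by combining expansion, repeated exposure of links, and a count of zero patterns of polynomials.

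\medskip

We now review related work, beginning with queues. Nonparametric inference for a single M/G/$\infty$ queue is studied in \cite{Brown,BP,Gol}. For infinite-server networks, \cite{WL,EW} work with the external arrival and departure processes at the nodes. Glynn and Mandjes \cite{GM} recently identified Jackson networks with exponential service times from end-to-end records. Their generic results assume that every node is an entry point, or that every node is an exit point. We are not aware of earlier results that recover a queueing network of unknown size with general service times from a single count.

With exponential service times, a customer seen through the counter is an aggregated Markov process. Such processes are in general identifiable only up to similarity transformations \cite{FR,Kienker}. Our use of prefixes and suffixes follows that literature, which goes back to \cite{BK}. The point here is that non-exponential service times remove the ambiguity, much as non-Gaussian sources do in independent component analysis \cite{Comon}. Our rank-one condition, and its treatment through $2\times2$ minors, come from the theory of tensor decompositions \cite{Kruskal,JS,DL}.

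In systems theory, \cite{WTC} shows that heterogeneous nodes can make a topology identifiable from partial measurements, assuming that the nodes and their dynamics are known. Vertex-disjoint paths are used in \cite{HGB} to identify a network on a known graph. Also on a known graph, \cite{BGG} studies the recovery of a potential from boundary data, with numerical experiments for random graphs. Approximate recovery of random graphs from end-to-end delays is the subject of \cite{AHK}.

\medskip

Section \ref{sec:model} introduces the model, and Section \ref{sec:mom} derives what the count reveals about a single customer. Identifiability is proved in Section \ref{sec:id}, and the threshold in Section \ref{sec:zone}. Section \ref{sec:est} presents the estimator, and Section \ref{sec:concl} concludes.

\section{Model and objectives}\label{sec:model}

A \emph{network} $\theta$ consists of infinite-server stations $[n]=\{1,\ldots,n\}$ and the following mutually independent mechanisms. It is always taken to be stationary.
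\begin{itemize}
\item[$\circ$] \emph{Arrivals.} Customers enter station $i$ from outside as a Poisson process of rate $\lambda_i\geqslant0$.
\item[$\circ$] \emph{Service.} Service times at station $i$ are independent copies of a strictly positive variable $G_i$ with finite mean. We write $\mathscr G_i(s)=\E\, e^{-sG_i}$ and $z_i(s)=1/\mathscr G_i(s)$.
\item[$\circ$] \emph{Routing.} After service at $i$ a customer moves to $j$ with probability $q_{ij}$, and leaves with the remaining probability $q_{i0}$. The matrix $Q=(q_{ij})_{i,j\in[n]}$ has zero diagonal and spectral radius less than one. The \emph{topology} is the set of links $\Gamma=\{(i,j):q_{ij}>0\}$.
\item[$\circ$] \emph{Counter.} At an observation time $t$, each customer at station $i$ is detected with probability $p_i\in[0,1]$, independently across customers and times. The total number detected is $N(t)$.
\end{itemize}
The \emph{zone} is $O=\{i:p_i>0\}$, and the stations of $H=[n]\setminus O$ are \emph{hidden}. We call $O$ and $H$ the two \emph{sides}. The letter $X$ stands for either side, and $Y$ for the other. Submatrices are written $Q_{XY}$, and $\bs e_i$ denotes a unit vector.

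The data are $N_r=N(T_r)$, where $T_1<T_2<\cdots$ is an independent Poisson process of known rate $\beta$. The times $T_r$ need not be recorded. Define
\begin{gather*}
\bs\ell^\top=\bs\lambda_O^\top+\bs\lambda_H^\top(I-Q_{HH})^{-1}Q_{HO},\\
\Sigma=I-Q_{OO}-Q_{OH}(I-Q_{HH})^{-1}Q_{HO},\qquad \bs\omega=\Sigma\bs 1.
\end{gather*}
Thus $\ell_i$ is the rate of customers whose first visit to the zone is at $i$, and $\omega_i$ is the probability of never visiting the zone again after a service at $i$. Being a Schur complement of $I-Q$, the matrix $\Sigma$ is invertible.

Two networks $\theta,\theta'$ are \emph{equivalent} if $n'=n$ and, after relabelling the stations,
\begin{equation}\label{eq:equiv}
\bs{\mathscr G}'=\bs{\mathscr G},\qquad \bs p'=\bs p,\qquad \bs\ell'=\bs\ell,\qquad q'_{ij}=\alpha_i\,q_{ij}/\alpha_j,
\end{equation}
for positive numbers $\alpha_i$ that equal $1$ on $O$. In particular, equivalent networks have the same topology. We call $\theta$ \emph{identifiable} if every network with at most $n$ stations that yields the same law of $(N_r)_{r\geqslant1}$ is equivalent to $\theta$. Our objective is to determine when this is the case.

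\begin{remark}\em
Neither qualification in this definition can be avoided. One can always add stations that the counter never notices. Moreover, \eqref{eq:equiv} preserves the rate $\ell_{i_0}q_{i_0i_1}\cdots q_{i_{r-1}i_r}\omega_{i_r}$ of every route from a first to a last visit to the zone, so equivalent networks yield the same law. If all $q_{i0}>0$, then every $\bs\alpha$ close to $\bs 1$ occurs, with $\lambda_i'=\lambda_i/\alpha_i$.

The rescaling disappears if the exit probabilities of the hidden stations are known and each of these stations leads to the zone. Indeed, $1/\alpha_i$ is then a weighted average of the $1/\alpha_j$ over the successors $j$ of $i\in H$, so that $\bs\alpha=\bs 1$ by the maximum principle. \hfill$\Diamond$
\end{remark}

\section{Moments pertaining to the total count}\label{sec:mom}

\subsection{Auxiliary results}
The \emph{profile} of a customer is the right-continuous step function $\varphi$ that equals $p_i$ while the customer is at station $i$, and $0$ while it is outside the network. As customers do not interact, the non-zero profiles form a Poisson process \cite{MW}. Let $\nu$ be its intensity measure.

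\begin{lemma}\label{L:profile}
The law of $(N_r)_{r\geqslant1}$ determines $\nu$.
\end{lemma}

\begin{proof}
Let $t_1<\cdots<t_r$. Each $N(t_j)$ is a sum, over all profiles $\varphi$, of Bernoulli variables with parameter $\varphi(t_j)$, and these are independent given the profiles. The joint cumulant of $N(t_1),\ldots,N(t_r)$ therefore equals
\[\int\varphi(t_1)\cdots\varphi(t_r)\,\nu({\rm d}\varphi).\]
This integral is bounded by the mean population. It is continuous on $\{t_1\leqslant\cdots\leqslant t_r\}$, because the profiles that jump in an interval of length $\delta$ have mass at most a constant times $\delta$. Hence $\E[N(t_1)\cdots N(t_r)]$ is a bounded continuous function of the gaps $t_{j+1}-t_j$.

For $s\in(0,\beta]$, a geometric number of inter-observation times, with mean number $\beta/s$, adds up to an exponential time of rate $s$. Averaging $\E[N_{l_1}\cdots N_{l_r}]$ over independent geometric gaps $l_{j+1}-l_j$ thus gives the Laplace transform of the above function on $(0,\beta]^{r-1}$. This determines the product moments, and hence the cumulants.

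Letting some of the $t_j$ merge, we obtain $\int\prod_j\varphi(t_j)^{m_j}\nu({\rm d}\varphi)$ for all non-negative integers $m_j$, not all zero. Since profiles are bounded, these moments determine the finite measure $\varphi(t)\,\nu({\rm d}\varphi)$ for every $t$. Every non-zero profile is positive at some rational $t$, so $\nu$ is determined.
\end{proof}

\subsection{Computation of the sojourn transform}
A non-zero profile consists of $r\geqslant1$ sojourns in the zone, separated by $r-1$ sojourns in $H$. Denote the successive durations by $D_1,\ldots,D_{2r-1}$. Let $f(s_1,\ldots,s_{2r-1})$ be the arrival rate of customers with exactly $r$ sojourns in the zone, each weighted by $\exp(-\sum_js_jD_j)$. By Lemma \ref{L:profile}, $f$ is determined by the law of the data. Put
\[K_X(s)=\big(\diag\{\bs z_X(s)\}-Q_{XX}\big)^{-1}.\]

\begin{lemma}\label{L:f}
For all positive arguments,
\begin{equation}\label{eq:f}
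f(s_1,\ldots,s_{2r-1})=\bs\ell^\top K_O(s_1)\,Q_{OH}\,K_H(s_2)\,Q_{HO}\,K_O(s_3)\cdots K_O(s_{2r-1})\,\bs\omega.
\end{equation}
If customers are in addition weighted by the integral of $\varphi$ over one given sojourn in the zone, then the corresponding factor $K_O(s)$ is replaced by $K_O(s)\diag\{p_i\dot z_i(s)\}K_O(s)$, where $\dot z_i={\rm d}z_i/{\rm d}s$.
\end{lemma}

\begin{proof}
We have $K_X=\sum_{l\geqslant0}(\diag\{\bs{\mathscr G}_X\}Q_{XX})^l\diag\{\bs{\mathscr G}_X\}$. Its $(i,j)$ entry sums, over all routes in $X$ from $i$ to $j$, the probability of the route times the transform of its duration. Summing over the first and last station of each sojourn gives \eqref{eq:f}. For the second claim, replace $z_i(s)$ by $z_i(s+\varepsilon p_i)$ in the given factor and differentiate at $\varepsilon=0$.
\end{proof}

Single out a factor $K_X(s)$ in \eqref{eq:f}. We call the row vector formed by the factors to its left an \emph{$X$-prefix}, and the column vector formed by those to its right an \emph{$X$-suffix}. For every $X$-prefix $\bs x$ and $X$-suffix $\bs y$, the number $\bs xK_X(s)\bs y$ is a value of $f$.

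\section{Identifiability}\label{sec:id}

\subsection{Assumptions and main result}
For a finite family of pairs of complex vectors $(u_i,v_i)$, put $F(c)=\sum_ic_iu_iv_i^\top$. The property that we need is
\begin{equation}\label{R}\tag{R}
\rank F(c)\geqslant\min\{2,|\supp c|\}\quad\text{for all complex vectors }c.
\end{equation}
It is convenient to have a version of \eqref{R} that is stable under perturbations. Let $\wedge^2F$ be the matrix of $2\times2$ minors of $F$. We call the family \emph{separated} if all $u_i,v_i$ are non-zero and, for some $\delta>0$,
\[\|\wedge^2F(c)\|\geqslant\delta\max_{i<j}|c_ic_j|\quad\text{for all }c.\]
This implies \eqref{R}. By the Cauchy--Binet formula,
\begin{equation}\label{eq:CB}
\wedge^2F(c)=\sum_{i<j}c_ic_jW_{ij},\qquad W_{ij}=(u_i\wedge u_j)(v_i\wedge v_j)^\top.
\end{equation}
Hence separation is an open condition. It is also preserved when one invertible map is applied to all $u_i$ and another to all $v_i$.

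Let $\mathscr M(\Gamma)$ be the space of complex $n\times n$ matrices whose off-diagonal entries vanish outside $\Gamma$. For invertible $B\in\mathscr M(\Gamma)$ define
\begin{equation}\label{eq:uv}
u_i=(B^{-1})_{Yi},\qquad v_i^\top=(B^{-1})_{iY}.
\end{equation}
We say that $X$ is \emph{resolved} in $\Gamma$ if $(u_i,v_i)_{i\in X}$ is separated for some such $B$. This is a property of the graph alone, and it is preserved when links are added.

\begin{assumption}\label{A1}
Both $O$ and $H$ are non-empty and resolved in $\Gamma$.
\end{assumption}

\begin{assumption}\label{A2}
Every station is visited: the vector $(I-Q^\top)^{-1}\bs\lambda$ is strictly positive.
\end{assumption}

Service-time distributions are called \emph{$\Delta$-independent} if no non-zero polynomial of degree at most $\Delta$ vanishes at the vector of their transforms for all $s>0$.

\begin{assumption}\label{A3}
The service-time distributions are $\Delta_n$-independent, where $\Delta_n$ is the integer, depending only on $n$, that is provided by Proposition \ref{P:side}.
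\end{assumption}

Assumption \ref{A1} is the subject of Section \ref{sec:zone}. Assumption \ref{A3} holds if the left endpoints $b_i$ of the supports are linearly independent over $\mathbb Q$. Indeed, $-s^{-1}\log\mathscr G_i(s)\to b_i$ as $s\to\infty$, so that distinct monomials decay at distinct rates. Likewise it holds for gamma or Weibull distributions with rationally independent shape parameters $\kappa_i$, since then $\mathscr G_i(s)\sim{\rm const}\cdot s^{-\kappa_i}$.

Any distributions can thus be made to satisfy Assumption \ref{A3} by adding arbitrarily small deterministic set-up times. The assumption is also open in the weak topology, because linear independence of finitely many monomials is witnessed by one determinant.

\begin{theorem}\label{thm:id}
Let $\Gamma$ and $O$ satisfy Assumption \ref{A1}. Then, for Lebesgue-almost every routing matrix $Q$ with topology $\Gamma$, every network with routing matrix $Q$ and zone $O$ that satisfies Assumptions \ref{A2}--\ref{A3} is identifiable.
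\end{theorem}

\begin{remark}\em
The competing network need not satisfy any of the three assumptions. Assumption \ref{A3} cannot be dropped for the true one. Take exponential service times, a complete topology, positive arrival rates and exit probabilities, and $|H|\geqslant2$. Conjugating the generator of a customer by a matrix that is close to $I$ and acts only on $H$ can then change the service rates without changing the law of the data; cf.\ \cite{Kienker}. \hfill$\Diamond$
\end{remark}

\subsection{One side of the cut}
We say that a statement holds for \emph{generic} $\bs z$ if it holds outside a proper algebraic subset. The exceptional routing matrices in Theorem \ref{thm:id} are those of the next lemma, for $X=O$ and $X=H$.

\begin{lemma}\label{L:generic}
Let $X$ be resolved in $\Gamma$, and write $K=(\diag\{\bs z\}-Q_{XX})^{-1}$. For almost every $Q$ with topology $\Gamma$, the family $u_i=Q_{YX}K\bs e_i$, $v_i^\top=\bs e_i^\top KQ_{XY}$, $i\in X$, satisfies \eqref{R} for generic $\bs z\in\C^X$.
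\end{lemma}

\begin{proof}
Take $B$ for which \eqref{eq:uv} is separated. By openness we may assume that $B_{XX}$ is invertible. Then $J=(B^{-1})_{YY}$ is invertible, and
\[(B^{-1})_{YX}=-JB_{YX}B_{XX}^{-1},\qquad (B^{-1})_{XY}=-B_{XX}^{-1}B_{XY}J.\]
So the family in the lemma is separated at the complex point $q_{ij}=-B_{ij}$, $z_i=B_{ii}$, and therefore in a neighbourhood of it. The set of $(Q,\bs z)$ at which \eqref{R} fails is constructible, by Chevalley's theorem, and it misses a non-empty open set. It therefore lies in the zero set of a non-zero polynomial. For almost every real $Q$, this polynomial is not identically zero in $\bs z$.
\end{proof}

The following proposition says that a transfer matrix determines the stations behind it.

\begin{proposition}\label{P:side}
For every $n$ there is an integer $\Delta_n\geqslant n$ with the following property. Let
\[\Phi(\bs z)=L(\diag\{\bs z\}-P)^{-1}R,\qquad \Phi'(\bs z')=L'(\diag\{\bs z'\}-P')^{-1}R',\]
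where $P,P'$ are substochastic with zero diagonal, of sizes $1\leqslant h\leqslant n$ and $h'\leqslant n$, and $L,R,L',R'$ are non-negative with at most $2n$ rows and columns. With $K=(\diag\{\bs z\}-P)^{-1}$, suppose that $u_i=LK\bs e_i$, $v_i^\top=\bs e_i^\top KR$ satisfy \eqref{R} for generic $\bs z$. Let $\bs z(s)$ and $\bs z'(s)$ be vectors of reciprocal transforms of service-time distributions, the former $\Delta_n$-independent, and suppose that
\[\Phi(\bs z(s))=\Phi'(\bs z'(s))\quad\text{for all }s>0.\]
Then $h'\geqslant h$. If $h'=h$, then \eqref{R} holds at some $\bs z(s)$, and after relabelling
\[\bs z'(\cdot)=\bs z(\cdot),\qquad P'=APA^{-1},\qquad L'=LA^{-1},\qquad R'=AR\]
for a positive diagonal matrix $A$.
\end{proposition}

\begin{proof}
We may assume $h'\leqslant h$. Note that $\partial_i\Phi=-u_iv_i^\top$, so the derivative ${\rm d}\Phi$ is injective wherever \eqref{R} holds. The proof has four steps.

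\smallskip
\noindent(i) \emph{A local change of coordinates.}
Call $\bs z\in\C^h$ \emph{good} if \eqref{R} holds in a neighbourhood of $\bs z$, and if for every $\bs z'$ with $\Phi'(\bs z')=\Phi(\bs z)$ the following is true: $h'=h$, the derivative ${\rm d}\Phi'(\bs z')$ is injective, and the $\Phi'$-image of each neighbourhood of $\bs z'$ contains the $\Phi$-image of some neighbourhood of $\bs z$.

Generic points are good. To see this, let $V,V'$ be the Zariski closures of the images of $\Phi,\Phi'$. They are irreducible, with $\dim V=h$ and $\dim V'\leqslant h'$. If $V\not\subset V'$, then for generic $\bs z$ there is no such $\bs z'$. Otherwise $V=V'$ and $h'=h$. The singular points of $V$, and the values that $\Phi'$ takes at points where ${\rm d}\Phi'$ is not injective, then lie in a proper subvariety of $V$. Over all other points, $\Phi'$ is a local biholomorphism onto $V$.

Goodness is a first-order statement over the reals, with the matrix entries as parameters, and for given $n$ there are finitely many possible matrix sizes. By quantifier elimination \cite{BPR}, the real good points are described by sign conditions on polynomials in $\bs z$ whose number and degrees are bounded in terms of $n$. The real good points are dense, so they include every point where none of the non-zero polynomials in this description vanishes. Take the product of these polynomials, substitute $z_i=1/\mathscr G_i$, and clear denominators. We let $\Delta_n$ be a bound on the resulting degree. Then $\bs z(s_0)$ is good for some $s_0>0$.

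It follows that $h'=h$, and that $\Phi=\Phi'\circ\psi$ for a biholomorphism $\psi$ from a neighbourhood of $\bs z(s_0)$ to one of $\bs z'(s_0)$. As $\Phi'$ is locally injective, $\bs z'(s)=\psi(\bs z(s))$ for $s$ near $s_0$.

\smallskip
\noindent(ii) \emph{The change acts on each station separately.}
With $\chi=\psi^{-1}$, we have
\[\partial_j\Phi'=-\sum_i(\partial_j\chi_i)\,u_iv_i^\top.\]
The left-hand side has rank at most one. By \eqref{R}, each column of the invertible matrix ${\rm d}\chi$ has exactly one non-zero entry. Its position is locally constant. After relabelling, $\psi_i$ therefore depends only on $z_i$.

\smallskip
\noindent(iii) \emph{The change is affine.}
By the Sherman--Morrison formula,
\[\Phi(\bs z+t\bs e_i)-\Phi(\bs z)=-\frac{t}{1+tK_{ii}}\,u_iv_i^\top,\]
and the same formula holds for $\Phi'$. Comparing the two shows that $\psi_i$ is a M\"obius map. By analyticity, $z_i'(s)=\psi_i(z_i(s))$ for all $s>0$. Both $z_i(s)$ and $z_i'(s)$ tend to $1$ as $s\downarrow0$. Both tend to $\infty$ as $s\to\infty$, because service times are strictly positive. Hence $\psi_i(z)=1+c_i(z-1)$ with $c_i>0$.

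\smallskip
\noindent(iv) \emph{Comparison of derivatives.}
Evaluate everything at $\bs z(s_0)$ and $\bs z'(s_0)$. First derivatives give $u_iv_i^\top=c_iu_i'v_i'^\top$. So $u_i=\alpha_iu_i'$ and $v_i=\gamma_iv_i'$, with $\alpha_i\gamma_i=c_i$. These factors are positive, as the vectors are non-negative and non-zero. Second derivatives give
\[K_{ij}u_iv_j^\top+K_{ji}u_jv_i^\top=c_ic_j\big(K'_{ij}u_i'v_j'^\top+K'_{ji}u_j'v_i'^\top\big).\]
For $i\neq j$ the vectors $u_i,u_j$ are linearly independent, by \eqref{R}. We conclude that $K_{ij}=\gamma_iK'_{ij}\alpha_j$ for all $i,j$, including $i=j$. Inverting,
\[\diag\{\bs z'\}-P'=A\,(\diag\{\bs z\}-P)\diag\{\bs\gamma\},\qquad A=\diag\{\bs\alpha\}.\]
On the diagonal this reads $1+c_i(z_i-1)=c_iz_i$, so $c_i=1$. Thus $\bs z'(\cdot)=\bs z(\cdot)$, $\diag\{\bs\gamma\}=A^{-1}$, $P'=APA^{-1}$ and $K'=AKA^{-1}$. Finally, $LK=L'K'A$ and $KR=A^{-1}K'R'$ yield the formulas for $L'$ and $R'$.
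\end{proof}

\subsection{Proof of Theorem \ref{thm:id}}
Let $\theta'$ have $n'\leqslant n$ stations and yield the same law as $\theta$. Then $f'=f$. To each prefix $\bs x$ and suffix $\bs y$ of $\theta$ there correspond vectors $\bs x'$ and $\bs y'$ of $\theta'$, formed with the same arguments, and $\bs xK_X(s)\bs y=\bs x'K'_{X'}(s)\bs y'$.

\smallskip
\noindent(i) \emph{The vectors $\bs xK_X(s)$ span $\mathbb R^X$, and so do the vectors $K_X(s)\bs y$.}
Every station lies on a route that visits the zone both no later and no earlier than that station. For stations in $O$ this is Assumption \ref{A2}. Stations in $H$ can be reached from the zone and lead back to it, since $u_i,v_i\neq0$ in Lemma \ref{L:generic}. Consequently, for each $i\in X$ there are $\bs x$ and $\bs y$ such that $(\bs xK_X(s))_i>0$ and $(K_X(s)\bs y)_i>0$ for all $s$.

Suppose that $\bs xK_X(s)\bs w=0$ for all $\bs x$ and $s$. After clearing the determinant, this is a polynomial relation of degree at most $n$ between the transforms. By Assumption \ref{A3}, $\bs x(\diag\{\bs z\}-Q_{XX})^{-1}\bs w$ vanishes identically in $\bs z$. Differentiating in $z_i$ gives $(\bs xK_X(s))_i\,(K_X(s)\bs w)_i=0$. Hence $K_X(s)\bs w=0$, and so $\bs w=0$. The argument for suffixes is symmetric.

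\smallskip
\noindent(ii) \emph{Each side is determined.}
Choose at most $2n$ pairs $(\bs x,\bs x')$ that span all such pairs of $X$-prefixes, and use them as the rows of $L$ and $L'$. Form the columns of $R$ and $R'$ from $X$-suffixes in the same way. Then $LK_X(s)R=L'K'_{X'}(s)R'$ for all $s$.

If $\bs x$ is a $Y$-prefix, then $\bs xK_Y(s)Q_{YX}$ is an $X$-prefix. By step (i), $Q_{YX}=M_1L$ for some matrix $M_1$, and similarly $Q_{XY}=RM_2$. Multiplication by $M_1$ and $M_2$ cannot increase a rank, so Lemma \ref{L:generic} provides the hypothesis \eqref{R} of Proposition \ref{P:side}.

That proposition gives $|O'|\geqslant|O|$ and $|H'|\geqslant|H|$. Since $n'\leqslant n$, both are equalities. After relabelling we thus have $\bs{\mathscr G}'=\bs{\mathscr G}$, and there are positive diagonal matrices $A_O,A_H$ such that
\[Q'_{XX}=A_XQ_{XX}A_X^{-1},\qquad \bs x'=\bs xA_X^{-1},\qquad \bs y'=A_X\bs y\]
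for all $X$-prefixes and $X$-suffixes.

\smallskip
\noindent(iii) \emph{The links between the sides.}
For a $Y$-prefix $\bs x$, apply these relations to the $X$-prefix $\bs xK_Y(s)Q_{YX}$:
\[\bs xK_Y(s)A_Y^{-1}Q'_{YX}=\bs xK_Y(s)Q_{YX}A_X^{-1}.\]
By step (i), $Q'_{YX}=A_YQ_{YX}A_X^{-1}$. So $Q'=AQA^{-1}$ with $A=A_O\oplus A_H$, and $\Sigma'=A_O\Sigma A_O^{-1}$. As $\bs\omega$ is an $O$-suffix, $\Sigma'\bs 1=A_O\Sigma\bs 1$. Because $\Sigma$ is invertible, this forces $A_O=I$. As $\bs\ell^\top$ is an $O$-prefix, $\bs\ell'=\bs\ell$.

\smallskip
\noindent(iv) \emph{The detection probabilities.}
The second part of Lemma \ref{L:f} now gives
\[\sum_{i\in O}(p_i-p_i')\,\dot z_i(s)\,u_iv_i^\top=0,\]
where $u_i,v_i$ are built from the matrices $L,R$ for the side $O$. Choose $s$ at which \eqref{R} holds. Since $\dot z_i(s)>0$, we obtain $\bs p'=\bs p$. \qed

\section{The size of the zone}\label{sec:zone}

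\subsection{A criterion in terms of paths}
We first describe how separation can fail. An \emph{obstruction} is a triple $(i,\tau,c)$ with $|\tau|\leqslant1$, $c_i=0$ and $\|c\|_\infty=1$, such that
\begin{equation}\label{eq:obs}
\sum_{j\neq i}c_jW_{ij}+\tau\sum_{j<l}c_jc_lW_{jl}=0.
\end{equation}

\begin{lemma}\label{L:obs}
Let all $u_i,v_i$ be non-zero. If the family is not separated, then it has an obstruction. For any obstruction $(i,\tau,c)$ we have $\rank F(c)\leqslant2$, and $S=\{i\}\cup\supp c$ satisfies
\[\dim\spn\{u_j:j\in S\}+\dim\spn\{v_j:j\in S\}\leqslant|S|+1.\]
\end{lemma}

\begin{proof}
Up to scaling, a vector with at least two non-zero entries has the form $c+\bs e_i/\tau$, where $i$ is the position of an entry of largest modulus, $c_i=0$, $\|c\|_\infty=1$ and $0<|\tau|\leqslant1$. The largest product of two of its entries has modulus $1/|\tau|$. By \eqref{eq:CB}, the left-hand side of \eqref{eq:obs} equals $\tau\wedge^2\!F(c+\bs e_i/\tau)$. The first claim follows by compactness.

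Let $a,b$ be the two dimensions in the statement. If $\tau\neq0$, then $F(c+\bs e_i/\tau)$ has rank at most one. So $\rank F(c)\leqslant2$, and Sylvester's rank inequality gives $a+b-|S|\leqslant1$. If $\tau=0$, then \eqref{eq:obs} says that $F(c)$ vanishes modulo $u_i$ on the left and $v_i$ on the right. Again $\rank F(c)\leqslant2$, and Sylvester's inequality in the quotient spaces gives $(a-1)+(b-1)-(|S|-1)\leqslant0$.
\end{proof}

For $S\subset[n]$, let $r^-(S)$ be the maximal number of vertex-disjoint directed paths from $Y$ to $S$, and $r^+(S)$ that from $S$ to $Y$. A single vertex counts as a path. For generic $B\in\mathscr M(\Gamma)$, the vectors \eqref{eq:uv} satisfy
\begin{equation}\label{eq:paths}
\dim\spn\{u_i:i\in S\}\geqslant r^-(S),\qquad \dim\spn\{v_i:i\in S\}\geqslant r^+(S).
\end{equation}
This is well known; cf.\ \cite{HGB}. Indeed, if $I-B$ is the adjacency matrix of a system of disjoint paths, then the submatrix of $B^{-1}$ indexed by their starting points and end points is an identity matrix. So the corresponding minor is not identically zero. Together with Lemma \ref{L:obs}, this proves the following.

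\begin{proposition}\label{P:paths}
The side $X$ is resolved if $r^\pm(\{i\})=1$ for all $i\in X$, and $r^-(S)+r^+(S)\geqslant|S|+2$ for all $S\subset X$ with $|S|\geqslant2$. In particular, $X$ is resolved if it is covered by a matching of links from $X$ to $Y$, and by a matching of links from $Y$ to $X$.
\end{proposition}

For example, Assumption \ref{A1} holds if the zone consists of every second station of a directed circle of even length. It also holds if the zone is one colour class of a chessboard grid with two-way links and an even number of stations.

\subsection{The threshold}
Proposition \ref{P:paths} requires $|X|\leqslant2|Y|-2$ when $|X|\geqslant2$. The next theorem shows that the true limit is quadratic in $|Y|$. Let $\mathbb D(n,\pi)$ be the random topology that contains each link independently with probability $\pi$. We write \emph{whp} for `with probability tending to one as $n\to\infty$'.

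\begin{theorem}\label{thm:threshold}
There is an absolute constant $C$ such that the following holds for every deterministic zone $O\subset[n]$ with $k$ stations.
\begin{enumerate}
\item[(a)] Let $\min\{k,n-k\}\geqslant\sqrt n+2$ and $\pi\geqslant C\log n/n$. Then whp Assumption \ref{A1}, and hence the conclusion of Theorem \ref{thm:id}, holds for $\mathbb D(n,\pi)$ and for every topology containing it.
\item[(b)] Let $\min\{k,n-k\}\leqslant\sqrt n-2$. For every network with zone $O$ and with $\bs p$ constant on $O$, there is a network with fewer stations that yields the same law of the data. If $k\leqslant\sqrt n-2$, this is true for arbitrary $\bs p$, even when the stations of the zone are counted separately.
\end{enumerate}
\end{theorem}

The order of $\pi$ cannot be lowered. If $\pi\leqslant\frac12\log n/n$ and $k\leqslant n/2$, then whp some hidden station has no outgoing link, and so has no influence on the counter. Part (a) also shows that \emph{any} topology meets Assumption \ref{A1} whp after the addition of about $C\log n$ random links per station.

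\begin{proof}[Proof of part (b)]
Let $Y$ be the smaller side, and let $0$ denote the outside world. Every sojourn in $X$ is entered from some $i\in Y\cup\{0\}$ and left for some $j\in Y\cup\{0\}$. Replace $X$ by one station $(i,j)$ for each type of sojourn that can occur. Its service time is the duration of a sojourn of that type, and its customers proceed to $j$. It is entered from $i$ with the probability of such a sojourn, or at the rate of such sojourns if $i=0$.

This leaves unchanged the law of the customers' paths when all stations of $X$ are regarded as one location. We give the new stations the common detection probability of $X$. The law of the data is then preserved, and the number of stations is at most $|Y|+(|Y|+1)^2\leqslant n-\sqrt n-1$.
\end{proof}

Part (a) rests on the following proposition. In its statement and in Sections \ref{ssec:base}--\ref{ssec:final}, $k$ denotes $|Y|$.

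\begin{proposition}\label{P:large}
There is an absolute constant $C_0$ with the following property. Partition $[n]$ into $X$ and $Y$, with $|X|=h$ and $|Y|=k=\lceil\sqrt h\rceil+2$. If $\pi\geqslant C_0\log n/n$, then whp $X$ is resolved in $\mathbb D(n,\pi)$.
\end{proposition}

We use the theorem of Erd\H{o}s and R\'enyi \cite{ER} that a random bipartite graph on $l+l$ vertices, with edge probability at least $2\log l/l$, has a perfect matching with probability tending to one as $l\to\infty$.

\begin{proof}[Proof of part (a), given Proposition \ref{P:large}]
Pad the smaller side with dummy vertices to the size of the larger one. By \cite{ER}, whp it is covered by matchings in both directions, so it is resolved by Proposition \ref{P:paths}.

Let $X$ be the larger side. Choose $Y_0\subset Y$ with $\lceil\sqrt{|X|}\rceil+2$ elements. The subgraph on $X\cup Y_0$ has at least $n/2$ vertices, so Proposition \ref{P:large} applies to it if $C\geqslant2C_0$. Extend the resulting matrix $B$ by the identity on $Y\setminus Y_0$. This only pads the vectors \eqref{eq:uv} with zeros, so $X$ is resolved.
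\end{proof}

\subsection{A base graph of bounded degree}\label{ssec:base}
Let $d$ be the absolute constant chosen in the next proof, and put $C_0=70(d+1)(d+2)$. Let $E_1,\ldots,E_{d+2}$ be independent random subsets of $[n]^2$, each containing every pair independently with probability $\pi'=70(d+1)\log n/n$. We may assume that their off-diagonal pairs are contained in $\Gamma=\mathbb D(n,\pi)$. Diagonal pairs do no harm, since the diagonal is unrestricted in $\mathscr M(\Gamma)$. From now on $n$ is large.

\begin{lemma}\label{L:base}
Whp there is an invertible $B_0\in\mathscr M(\Gamma)$, depending only on $E_1,\ldots,E_d$ and on independent randomness, with at most $d+1$ non-zero entries per row, such that for every $S\subset[n]$
\begin{equation}\label{eq:base}
\dim\spn\{u_i:i\in S\}\geqslant\min\{k,\tfrac34|S|\},\qquad \dim\spn\{v_i:i\in S\}\geqslant\min\{k,\tfrac34|S|\}.
\end{equation}
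\end{lemma}

\begin{proof}
By \cite{ER}, whp each of $E_1,\ldots,E_d$ contains the graph of a permutation of $[n]$. Pick one uniformly from each. By symmetry, this gives $d$ independent uniform permutations. Let $\Gamma_0$ be the union of their graphs.

We show, by the standard argument of \cite{Pinsker}, that whp every $P$ with $|P|\leqslant n/2$ has at least $\min\{3|P|,n/8\}$ out-neighbours outside $P\cup Y$, and as many in-neighbours. If the first claim fails for a set of size $x\geqslant1$, then all $d$ permutations map $P$ into $P\cup Y\cup Z$ for some $Z$ of size $\min\{3x,\lfloor n/8\rfloor\}$. There are at most $\binom nx^4\leqslant(en/x)^{4x}$ pairs $(P,Z)$. Since $k\leqslant2\sqrt n$, for each of them the probability is at most $q^{dx}$, where
\[q=\min\{3/4,\,6\sqrt{x/n}\}\leqslant(x/(en))^{\gamma}\]
for an absolute constant $\gamma>0$. Choose $d\geqslant5/\gamma$. The failure probability is then at most $\sum_{1\leqslant x\leqslant n/2}(x/(en))^x$, which tends to zero. For in-neighbours, use the inverse permutations.

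Now let $Z$, with $|Z|<k\leqslant n/8$, meet every path in $\Gamma_0$ from $Y$ to $S$. Let $P$ be the set of vertices that can be reached from $Y\setminus Z$ avoiding $Z$, and let $P'$ be the set from which $S\setminus Z$ can be reached avoiding $Z$. These sets are disjoint. If $|P|\leqslant n/2$, then $Z$ contains $Y\setminus P$ and at least $3|P|$ vertices outside $Y$, which contradicts $|Z|<k$. So $|P'|\leqslant n/2$, and $|Z|\geqslant3|P'|\geqslant3(|S|-|Z|)$.

By Menger's theorem, $r^-(S)\geqslant\min\{k,\frac34|S|\}$ in $\Gamma_0$. The same holds for $r^+(S)$. By \eqref{eq:paths}, a generic $B_0\in\mathscr M(\Gamma_0)$ has the required properties.
\end{proof}

The dimensions in \eqref{eq:base} are integers. They therefore add up to at least $|S|+2$ whenever $2\leqslant|S|\leqslant2k-2$. Sylvester's inequality and Lemma \ref{L:obs} show that, at $B_0$,
\begin{equation}\label{eq:large}
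|\supp c|\geqslant2k-2\quad\text{if $c\neq0$ and $F(c)=0$, or if $(i,\tau,c)$ is an obstruction.}
\end{equation}
It remains to remove these vectors of large support.

\subsection{Adding random links}\label{ssec:sprinkle}
For $c\in\C^X$, let $D_c$ be the $n\times n$ diagonal matrix with $c$ on $X$ and zeros on $Y$. With $K=B^{-1}$, write $F(B,c)=(KD_cK)_{YY}=\sum_{i\in X}c_iu_iv_i^\top$. For $e=(a,b)\in[n]^2$, put
\[F_e(B,c):=-\frac{\partial F}{\partial B_{ab}}=u_a\,(KD_cK)_{bY}+(KD_cK)_{Ya}\,v_b^\top.\]
This $k\times k$ matrix is linear in $c$. We abbreviate $F_e(c)=F_e(B_0,c)$.

\begin{lemma}\label{L:spread}
Let $\sigma=|\supp c|\geqslant2k-2$. Every non-zero linear functional on $\C^{k\times k}$ is non-zero on $F_e(c)$ for at least $n\sigma/(5(d+1))$ pairs $e$.
\end{lemma}

\begin{proof}
Write the functional as $uv^\top\mapsto u^\top\Omega v$, with $\Omega\neq0$. By \eqref{eq:base}, a proper subspace of $\C^k$ contains $u_i$ for fewer than $4k/3$ indices $i$, and likewise for $v_i$. So $\xi=\Omega v_b$ is non-zero for at least $n-4k/3\geqslant4n/5$ indices $b$.

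Fix such an index, and put $\eta=\Omega((KD_cK)_{bY})^\top$. As $a$ varies, the values of the functional on $F_{(a,b)}(c)$ form the row vector
\[w=\eta^\top K_{Y\cdot}+\xi^\top K_{Y\cdot}D_cK.\]
For $i\in X$ we have $(wB_0)_i=c_i\,\xi^\top u_i$. This is non-zero for at least $\sigma-4k/3\geqslant\sigma/4$ indices $i$. Each row of $B_0$ has at most $d+1$ non-zero entries, so $w$ has at least $\sigma/(4(d+1))$ non-zero entries. Summing over $b$ proves the claim.
\end{proof}

We next make this bound effective for all $c$ simultaneously. We use the result of R\'onyai, Babai and Ganapathy \cite{RBG} that $M$ polynomials of degree at most $D$ in $\sigma$ variables have at most $\binom{MD+\sigma}{\sigma}$ zero patterns.

\begin{lemma}\label{L:sprinkle}
Fix $B_0$ and a subspace $\mathscr T\subset\C^{k\times k}$, and let $E$ be distributed as $E_1$. With probability at least $1-2/n$, every $c$ with $|\supp c|\geqslant2k-2$ satisfies
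\[\dim\big(\mathscr T+\spn\{F_e(c):e\in E\}\big)\geqslant\min\{k^2,\ \dim\mathscr T+2|\supp c|\}.\]
\end{lemma}

\begin{proof}
Fix coordinates on the quotient $\C^{k\times k}/\mathscr T$. Suppose the bound fails for a vector $c$ with support $S$ of size $\sigma$. In the quotient, the $F_e(c)$ with $e\in E$ span a proper subspace. This subspace has a basis indexed by some $E^0\subset E$ with $j=|E^0|<2\sigma$. Choose $j+1$ coordinates on which this basis is still linearly independent.

For $e\in[n]^2$, let $g_e(c)$ be the determinant, in these coordinates, of the $j$ basis vectors and $F_e(c)$. It is the value at $F_e(c)$ of a non-zero functional that does not depend on $e$. By Lemma \ref{L:spread}, the set $Z=\{e:g_e(c)\neq0\}$ has at least $n\sigma/(5(d+1))$ elements. By construction, it is disjoint from $E$.

We count the sets $Z$ that can arise for given $\sigma$, over all realizations of $E$. There are at most $n^\sigma$ choices for $S$, at most $n^{4\sigma}$ for $E^0$, and at most $n^{4\sigma}$ for the coordinates. Given these, the $g_e$ are $n^2$ polynomials of degree at most $2\sigma$ in $\sigma$ variables. They have at most $(3n^3)^\sigma\leqslant n^{4\sigma}$ zero patterns. So $Z$ belongs to a deterministic family of at most $n^{13\sigma}$ sets.

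A fixed set of the above size misses $E$ with probability at most $\exp(-\pi'n\sigma/(5(d+1)))=n^{-14\sigma}$. The failure probability is thus at most $\sum_{\sigma\geqslant1}n^{-\sigma}\leqslant2/n$.
\end{proof}

\subsection{Proof of Proposition \ref{P:large}}\label{ssec:final}
Condition on $B_0$. We apply Lemma \ref{L:sprinkle} twice. Note that the choice of $k$ gives $k^2\geqslant h+4k-4$.

\smallskip
\noindent(i) \emph{Making the matrices $u_iv_i^\top$ linearly independent.}
Let $\mathscr K$ and $\mathscr T_0$ be the kernel and the range of $F(B_0,\cdot)$. Then $k^2-\dim\mathscr T_0\geqslant\dim\mathscr K$. Apply Lemma \ref{L:sprinkle} to $\mathscr T_0$ and $E=E_{d+1}$. By \eqref{eq:large}, for every non-zero $c\in\mathscr K$ with support $S$, the linear map
\[\C^E\ni U\longmapsto\sum_{e\in E}U_eF_e(c)\mod\mathscr T_0\]
has rank at least $\min\{\dim\mathscr K,2|S|\}\geqslant\dim(\mathscr K\cap\C^S)$. Up to scaling, such vectors $c$ form a set of dimension $\dim(\mathscr K\cap\C^S)-1$. The union of the kernels of these maps therefore has dimension less than $|E|$. There are finitely many supports $S$, so some $U$ lies in none of the kernels.

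View $U$ as an element of $\mathscr M(\Gamma)$. Up to terms of order $\varepsilon^2$,
\[F(B_0+\varepsilon U,c)=F(B_0,c)-\varepsilon\sum_{e\in E}U_eF_e(c).\]
Hence $F(B_0+\varepsilon U,\cdot)$ is injective for small $\varepsilon\neq0$. As $\varepsilon\to0$, its range converges to the $h$-dimensional space
\[\mathscr T_1=\mathscr T_0+\Big\{\sum_{e\in E}U_eF_e(c):c\in\mathscr K\Big\}.\]
This space does not depend on $E_{d+2}$. A second application of Lemma \ref{L:sprinkle} shows that whp
\begin{equation}\label{eq:second}
\dim\big(\mathscr T_1+\spn\{F_e(c):e\in E_{d+2}\}\big)\geqslant h+4k-4\quad\text{whenever }|\supp c|\geqslant2k-2.
\end{equation}

\smallskip
\noindent(ii) \emph{A dimension count.}
Consider the pairs $(B,c)$, with $B\in\mathscr M(\Gamma)$ invertible and $c\neq0$, for which $F(B,c)$ has rank at most two and the derivative of $F$ with respect to $(B,c)$ has rank at least $h+4k-4$. The $k\times k$ matrices of rank at most two form a variety of dimension $4k-4$. So these pairs form a constructible set of dimension at most
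\[\dim\mathscr M(\Gamma)+h-(h+4k-4)+(4k-4)=\dim\mathscr M(\Gamma).\]
This set is invariant under scaling of $c$. Its projection $\mathscr B\subset\mathscr M(\Gamma)$ therefore has smaller dimension, and is nowhere dense. By slightly perturbing the matrices $B_0+\varepsilon U$, we find $B_t\notin\mathscr B$, $t=1,2,\ldots$, such that $B_t\to B_0$ and the range of $F(B_t,\cdot)$ converges to $\mathscr T_1$.

\smallskip
\noindent(iii) \emph{Conclusion.}
Suppose that no $B_t$ gives a separated family. For large $t$ the vectors $u_i,v_i$ are non-zero, so Lemma \ref{L:obs} provides obstructions $(i_t,\tau_t,c^{(t)})$, with $\rank F(B_t,c^{(t)})\leqslant2$. Along a subsequence they converge to an obstruction $(i,\tau,c)$ for $B_0$. By \eqref{eq:large}, the bound \eqref{eq:second} applies to $c$.

The range of the derivative of $F$ at $(B_t,c^{(t)})$ contains the range of $F(B_t,\cdot)$, as well as all $F_e(B_t,c^{(t)})$ with $e\in E_{d+2}$. Rank is lower semicontinuous, so for large $t$ in the subsequence this range has dimension at least $h+4k-4$. Thus $B_t\in\mathscr B$, a contradiction. \qed

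\section{Estimator and its consistency}\label{sec:est}

\subsection{Estimator and assumptions}
Fix $\Lambda<\infty$, and a weakly compact set $\mathfrak G$ of distributions on $(0,\infty)$ with second moments at most $\Lambda$. A \emph{structure} is a triple $\mathfrak s=(n',\Gamma',O')$. Let $\Theta(\mathfrak s)$ be the compact set of networks with $n'$ stations, topology contained in $\Gamma'$, zone contained in $O'$, service-time distributions in $\mathfrak G$, and all entries of $\bs\lambda$ and $(I-Q)^{-1}$ at most $\Lambda$. Order the structures by $n'$, and then by $|\Gamma'|+|O'|$, breaking ties in a fixed way.

Enumerate the finite words of non-negative integers as $w_1,w_2,\ldots$, with $w_j$ of length at most $j$. Let $P_j(\theta)$ be the probability that $(N_1,N_2,\ldots)$ begins with $w_j$. Given $m\geqslant2$ observations, let $\bar m$ be the largest power of two with $2\bar m\leqslant m$. For $j\leqslant\bar m$, let $\widehat P_j$ be the fraction of indices $r\leqslant\bar m$ for which $(N_r,N_{r+1},\ldots)$ begins with $w_j$. Define
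\[\mathscr D_m(\theta)=\sum_{j\leqslant\bar m}2^{-j}\,|\widehat P_j-P_j(\theta)|.\]
Let $\widehat{\mathfrak s}_m$ be the first structure with $n'\leqslant m$ for which the minimum of $\mathscr D_m$ over $\Theta(\mathfrak s)$ is at most $\bar m^{-1/4}$, and let $\widehat\theta_m$ be a minimizer. If there is no such structure, choose both arbitrarily.

\subsection{Consistency}

\begin{theorem}\label{thm:est}
Let the true network $\theta_0\in\Theta(n,\Gamma,O)$ have topology $\Gamma$ and zone $O$, and let it be identifiable, for instance by Theorem \ref{thm:id}. Then, with probability one, $\widehat{\mathfrak s}_m$ equals $(n,\Gamma,O)$ up to relabelling for all large $m$, and every limit point of $\widehat\theta_m$ is equivalent to $\theta_0$.
\end{theorem}

\begin{proof}
Let $\lambda$ be the total arrival rate and $W$ the time that a customer spends in the network. The number of customers present at both time $0$ and time $t$ has mean $g(t)=\lambda\,\E(W-t)_+$. The number of visits of a customer has a geometric tail, uniformly on each $\Theta(\mathfrak s)$, so $\E W^2$ is bounded there.

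\smallskip
\noindent(i) \emph{The empirical frequencies converge.}
Consider two indicators that enter $\widehat P_j$, with starting indices $r$ and $r'\geqslant r+j$, and condition on the observation times. The two conditional means depend on disjoint sets of inter-observation times, so they are independent. The indicators themselves become conditionally independent if we delete the customers present at both $T_{r+j-1}$ and $T_{r'}$. Their conditional covariance is therefore at most $3g(T_{r'}-T_{r+j-1})$ in absolute value. Since
\[\sum_{l\geqslant1}\E\,g(T_{l+1}-T_1)=\beta\int_0^\infty g(t)\,{\rm d}t=\tfrac12\beta\lambda\,\E W^2<\infty,\]
the variance of $\widehat P_j$ is at most a constant times $j/\bar m$. So $\E\,\mathscr D_m(\theta_0)$ is at most a constant times $\bar m^{-1/2}$. Markov's inequality and the Borel--Cantelli lemma, applied along the powers of two, give $\mathscr D_m(\theta_0)\leqslant\bar m^{-1/4}$ for all large $m$, almost surely.

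\smallskip
\noindent(ii) \emph{Each $P_j$ is continuous on $\Theta(\mathfrak s)$.}
Customers who arrive before time $-t$ affect the data with probability at most $g(t)\leqslant\lambda\,\E W^2/t$. Along a convergent sequence of networks, the finitely many remaining customers that matter can be coupled so that their arrival and service times converge, and their routes and detections eventually agree. Almost surely no observation time is a transition time of the limit. The observed words therefore eventually agree as well.

\smallskip
\noindent(iii) \emph{Selection.}
The function $\mathscr D(\theta)=\sum_j2^{-j}|P_j(\theta)-P_j(\theta_0)|$ is continuous, and it vanishes exactly when $\theta$ yields the true law. Moreover, $|\mathscr D_m(\theta)-\mathscr D(\theta)|\leqslant\mathscr D_m(\theta_0)+2^{-\bar m}$ for all $\theta$.

By step (i), the true structure is eventually accepted. Consider one of the finitely many structures $\mathfrak s$ that precede it. If $\mathscr D$ has a zero in $\Theta(\mathfrak s)$, then identifiability gives $n'=n$ and, after relabelling, $\Gamma\subset\Gamma'$ and $O\subset O'$. By the choice of the order, $\mathfrak s$ is then a relabelling of the true structure. Otherwise $\mathscr D$ has a positive minimum on $\Theta(\mathfrak s)$, and $\mathfrak s$ is eventually rejected.

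Finally, $\mathscr D(\widehat\theta_m)\to0$. Every limit point thus yields the true law, and is equivalent to $\theta_0$.
\end{proof}

\section{Concluding remarks}\label{sec:concl}

We have shown that one counter can reveal the stations, the directed links and the service-time distributions of an infinite-server network, including the parts it never sees. For sparse random topologies and uniform detection, this is generically possible when the zone and its complement both have somewhat more than $\sqrt n$ stations, and impossible when one of them has somewhat fewer. General service times, usually regarded as a complication, are what distinguishes the hidden stations from each other.

These are results on identifiability and consistency. The estimator searches over all structures, and we make no claim about its running time or about the number of observations that it needs. The following questions remain open.
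\begin{itemize}
\item[$\circ$] \emph{Rates and algorithms.} How does the required number of observations depend on $n$ and on the distance of a station from the zone? Can the reconstruction be carried out efficiently?
\item[$\circ$] \emph{Other topologies.} Assumption \ref{A1} is sufficient, but we have not characterized the identifiable topologies. In particular, does the threshold $\sqrt n$ persist for expanders of bounded degree?
\end{itemize}

\end{document}
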